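# MINIMAX ESTIMATORS OF REGRESSION COEFFICIENTS UNDER FINITE-VARIANCE CLUSTERED ERRORS IN IRREDUCIBLE DESIGNS WITH SMALL LEVERAGES

Claude

*Autonomous unpublished manuscript*

> In a linear model with $p>2$ coefficients, assume of the errors only that they have mean zero and finite variances and are independent between known clusters. Suppose the normalized cluster Gram matrices have no common invariant subspace, and the leverages lie below a threshold depending only on a measure of this irreducibility. Then an explicit estimator has smaller quadratic risk than least squares for every coefficient vector and every error distribution for which the least squares risk is positive. For sufficiently small leverages, a dominating estimator also comes arbitrarily close to the known-covariance James–Stein risk bound whenever a Lindeberg quantity is small.

*Key words and phrases.* Minimax, least squares, inadmissible, heteroskedasticity, clustered errors.

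**1. Introduction and summary.** Let
$$y_i=Z_i\theta+\epsilon_i,\qquad i=1,\dots,m,$$
where $Z_i\ne0$ is a known $n_i\times p$ matrix and $\theta$ is unknown. The vectors $\epsilon_i$ are independent, with mean zero and finite second moments. Their distributions are otherwise unknown and may all differ. The case $n_i\equiv1$ is regression with heteroskedasticity of unknown form.

Put $G_i=Z_i'Z_i$ and choose coordinates so that $\sum G_i=I_p$. The least squares estimator is $X=\sum Z_i'y_i$. Let $D$ be its covariance matrix, $d_L$ the largest eigenvalue of $D$, and $\tau=\operatorname{tr}D$, assumed positive. The risk is
$$R(\delta,\theta)=E|\delta-\theta|^2,$$
so that $R(X,\theta)=\tau$. For the risk $R/\tau$ the estimator $X$ is minimax, because it is minimax for standard normal errors.

For normal $X$ with known $D$, Bock [2] showed that an estimator $\psi(X'D^{-1}X)X$ can improve on $X$ if and only if $\tau>2d_L$; see also Brown [3]. She deduced that the corresponding estimators fail when $D$ is unknown. Berger, Bock, Brown, Casella and Gleser [1] and Gleser [7] found improvements of another form, using normality and an independent Wishart matrix. Chételat and Wells [5] treated a singular Wishart matrix under invariant loss.

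Normality has been relaxed to elliptical symmetry by Cellier, Fourdrinier and Robert [4], and under other conditions on the error law by Shinozaki [13] and by Fathi, Goldstein, Reinert and Saumard [6]. In the present model $D$ is usually estimated by the sandwich matrix of White [16] and Liang and Zeger [10]. The improvements obtained through shrinkage by Hansen [8], and through reweighting by Romano and Wolf [12], are asymptotic.

This paper gives exact domination in finite samples. It requires no symmetry, no third moments, no bound on variance ratios and no condition on $D$. The conditions fall on the known design instead.

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The *maximal leverage* is $h=\max_i\|G_i\|$. For symmetric $A$ put
$$\mathcal E(A)=\tfrac12\sum w_i\|G_iA-AG_i\|_F^2,\qquad w_i=1/\|G_i\|_F .$$
Say that the design has *gap at least* $\gamma$ if
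$$\mathcal E(A)\ge\gamma\,\|A-p^{-1}(\operatorname{tr}A)I_p\|_F^2\quad\text{for all symmetric }A. \tag{1}$$
This holds for some $\gamma>0$ exactly when the design is *irreducible*, that is, when the $G_i$ have no common invariant subspace other than $0$ and $\mathbb R^p$.

In Section 2 it is shown that if $p>2$, the gap is at least $\gamma>0$ and $h\le h_1(\gamma)$, then an explicit estimator satisfies
$$R(\delta_1,\theta)\le\tau-c_1(\gamma)\,\frac{\tau^2}{|\theta|^2+\tau}$$
for all $\theta$ and all error distributions. The positive constants do not depend on $p$, $m$ or the $n_i$. The saving has the order of the James–Stein saving, even when $D$ has rank one.

In Section 3, under a smaller bound on $h$, a second dominating estimator is given. When a Lindeberg quantity is small, it nearly attains the James–Stein risk bound for normal $X$ with $D$ known.

In Section 4 the conditions are verified for almost all large samples from an irreducible distribution of regressors with finite second moments, and for a design with $p\to\infty$. It is also shown that uniform strict improvement requires some condition on the design, and that no function of $X$ and a sandwich matrix achieves it.

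The constants in the proofs are very conservative, and no claim is made about moderate sample sizes. Whether the leverage condition can be dropped is not settled.

**2. Errors with finite variances.** Assume $p>2$, $h\le\frac18$, and (1) with $\gamma>0$. Let $r_i=Z_i'(y_i-Z_iX)$. For a list $v=(v_1,\dots,v_m)$ of $p$-vectors put
$$S(v)=\sum v_iv_i',\qquad s(v)=|v|^2=\sum|v_i|^2,\qquad q(v)=\sum|v_i|v_i .$$
Thus $S(r)$ is the sandwich matrix. For symmetric $A$ define
$$N(A)=(\operatorname{tr}A)I_p-A,\qquad T(A)=\sum w_i(G_iA-AG_i)r_i,\qquad t=\sup_{\|A\|_F\le1}|T(A)| .$$
Let $\Lambda_i(A)=A-G_iA-AG_i$ and $\Phi(A)=\sum\Lambda_i^{-1}(G_iAG_i)$, and set
$$\hat D=(\mathrm{Id}+\Phi)^{-1}\sum\Lambda_i^{-1}(r_ir_i').$$
By Lemma 5, Appendix, this is a well defined unbiased estimator of $D$, of the kind introduced by Rao [11].

With $b=10^4/\gamma$ and a constant $K\ge1$, put $W(v)=|X|^2+t^2+Ks(v)$ and
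$$F=\frac{N(\hat D)X+b\,T(S(r))+\{2Ks(r)\}^{1/2}q(r)}{W(r)} . \tag{2}$$
Throughout, $0/0=0$. The estimator will be $X-aF$.

The first term of (2) shrinks $X$. The identity $N(zz')z=0$ keeps its numerator from producing third moments in the risk. The second term yields a saving when the sandwich matrix is far from scalar, which is where Bock's condition can fail. The third term offsets the skewness that enters through the denominator.

For the proofs let $\xi_i=Z_i'\epsilon_i$, $x_i=|\xi_i|$ and $U=\sum\xi_i$. Then $X=\theta+U$ and $r_i=\xi_i-G_iU$. The symbols $S,s,q,W$ without argument are evaluated at $\xi$. Put
$$J=\sum(\xi_i,\ w_iG_i\xi_i,\ w_iG_i\otimes\xi_i),\qquad M=s+|J|^2,\qquad V=|\theta|^2+M,$$
and let $\phi(z)=z^2/(|\theta|^2+z)$. The $i$th summand of $J$ has squared Euclidean norm at most $3x_i^2$.

A superscript $i$ means that a quantity is recomputed with $\xi_i$ replaced by $0$. By independence,
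$$E\,U'f=E\sum\xi_i'(f-f^i) \tag{3}$$
whenever $f=f(\xi)$ and the $f^i$ are square integrable. This is the leave-one-out device of Stein's method [15].

Let $H(A)=\sum w_i(G_iA-AG_i)G_i$. Since $\sum w_iG_i^2\le I_p$, we have $\|H(A)\|\le2\|A\|$. Also
$$T(A)=\sum w_i(G_iA-AG_i)\xi_i-H(A)U. \tag{4}$$
From this and $\sum G_i^2\le hI_p$,
$$|r-\xi|\le\sqrt{hM},\qquad t\le3\sqrt M,\qquad|t-t^i|\le4x_i,\qquad|\sqrt M-\sqrt{M^i}|\le2x_i. \tag{5}$$
In particular $|r|^2\le4M$ and $M^i\le9M$.

Lemma 1 treats the unobservable analogue of $F$,
$$F_*=P/W,\qquad P=P_1+P_2+P_3=N(S)X+bT(S)+(2Ks)^{1/2}q .$$
Lemma 2 then replaces the errors by the residuals.

LEMMA 1. *There are $K\ge1$ and $c>0$, depending only on $\gamma$, such that $E\,U'F_*\ge cE\phi(M)$.*

PROOF. In this proof $C$ and the constants in $O(\cdot)$ depend on $\gamma$ but not on $K$. Assume $s>0$, since otherwise the sum in (3) is zero. Note that
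$$s|X|/W\le\tfrac12\sqrt{s/K},\qquad st/W\le\tfrac12\sqrt{s/K},\qquad|F_*|\le C\sqrt{s/K}, \tag{6}$$
and that the same bounds hold with superscripts. We have
$$W\xi_i'(F_*-F_*^i)=\xi_i'(P-P^i)-(W-W^i)\,\xi_i'P^i/W^i,$$
and by (5),
$$W-W^i=Kx_i^2+2\xi_i'X^i+O(x_i\sqrt M).$$
Call a term *negligible* if it is $O(K^{-1/2}x_i^2M)$. By (6), the last part of $W-W^i$ contributes a negligible term.

Consider next
$$I_k=\xi_i'(P_k-P_k^i)-Kx_i^2\,\xi_i'P_k^i/W^i,\qquad k=1,2,3.$$
Since $\xi_i'N(S)=\xi_i'N(S^i)$ and $\|N(S^i)\|\le s^i$, (6) gives
$$I_1\ge\xi_i'N(S)\xi_i-\tfrac12\sqrt{Ks}\,x_i^3 .$$

Write $T(S)-T^i(S^i)=(T-T^i)(S)+T^i(\xi_i\xi_i')$. The matrix $G_iS-SG_i$ is antisymmetric and $Ks^i\le W^i$. Hence (4) gives
$$I_2\ge-b\,\xi_i'H(S)\xi_i-2b\,t^ix_i^3 .$$

Further,
$$I_3=\sqrt{2K}\,\Big[\sqrt s\,x_i^3+\xi_i'q^i\big\{\sqrt s-\sqrt{s^i}-\sqrt{s^i}\,Kx_i^2/W^i\big\}\Big].$$
If $s^i>0$, the quantity in braces lies between $-(\sqrt s-\sqrt{s^i})\sqrt{s/s^i}$ and $\sqrt s-\sqrt{s^i}$. Its absolute value is therefore at most $x_i^2\sqrt s/(2s^i)$. Since $|q^i|\le s^i$, in all cases
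$$I_3\ge\tfrac12\sqrt{2Ks}\,x_i^3 .$$

There remains $-2(\xi_i'X^i)\,\xi_i'P^i/W^i$. The part coming from $P_2^i$ is negligible by (5) and (6). With $u=X/\sqrt W$ and $k=\sqrt{Ks/W}$, the other two parts sum to
$$-2(\xi_i'u^i)\{\xi_i'N(S)u^i+\sqrt2\,k^i\xi_i'q^i\}. \tag{7}$$
The vector $(X,t,\sqrt{Ks})$ has length $\sqrt W\ge\sqrt{Ks}$, and it moves by at most $5\sqrt Kx_i$ when $\xi_i$ is replaced by $0$. Thus $|u-u^i|$ and $|k-k^i|$ are at most $10x_i/\sqrt s$. Also $|q-q^i|=x_i^2$. Dropping the superscripts therefore changes (7) by $O(x_i^3\sqrt s)$.

Sum over $i$ and put $\mu=\sum x_i^3$. Since $-\operatorname{tr}(H(S)S)=\mathcal E(S)$ and $(\sqrt2-1)/2>1/5$,
$$W\sum\xi_i'(F_*-F_*^i)\ge Q_0+b\,\mathcal E(S)+\tfrac15\mu\sqrt{Ks}-C\mu\sqrt M-CK^{-1/2}sM,$$
where
$$Q_0=\operatorname{tr}(N(S)S)-2u'N(S)Su-2\sqrt2\,k\,u'Sq .$$
By the arithmetic–geometric mean inequality and $\mu\le s^{3/2}$,
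$$C\mu\sqrt M\le\tfrac15\mu\sqrt{Ks}+C'K^{-1/2}sM .$$

We claim that $Q_0+b\,\mathcal E(S)\ge s^2/20$. Put $l=\|S\|/s$. The Cauchy–Schwarz inequality gives $|q|\le s\sqrt l$. Write $2|u|^2=1+\cos\alpha$ with $0\le\alpha\le\pi$. Since $|u|^2+k^2\le1$, we have $2k|u|\le\sin\alpha$.

If $l\le0.35$, then $\operatorname{tr}(N(S)S)\ge(1-l)s^2$ and $\|N(S)S\|\le l(1-l)s^2$. Hence
$$Q_0/s^2\ge(1-l)^2-l(1-l)\cos\alpha-\sqrt2\,l^{3/2}\sin\alpha\ge(1-l)^2-l\sqrt{1+l^2}>\tfrac1{20}.$$
If $l>0.35$, use $Q_0\ge-(\frac12+\sqrt2)s^2\ge-2s^2$. Since $p\ge3$, (1) gives
$$b\,\mathcal E(S)\ge10^4(0.35-\tfrac13)^2s^2>2.7s^2 .$$
This proves the claim.

By (3),
$$E\,U'F_*\ge\tfrac1{20}E(s^2/W)-CK^{-1/2}E(sM/W).$$
By Lemma 4, Appendix, the right side is at least $E(s^2/W)/40$ when $K=K(\gamma)$ is large. The same lemma shows that this is at least $cE\phi(M)$. □

Fix this value of $K$.

LEMMA 2. *For a constant $C$ depending only on $\gamma$,*
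$$E|F|^2\le CE\phi(M),\qquad|E\,U'(F-F_*)|\le C\sqrt h\,E\phi(M).$$

PROOF. By Lemmas 4 and 5, Appendix, $|F|^2\le Cs(r)^2/W(r)\le CM^2/V$. This gives the first bound, since $\phi(M)=M^2/V$.

Let $\Delta=\hat D-S$, so that $\|\Delta\|_1\le C\sqrt hM$ by Lemma 5. We first show that
$$|F-F_*-N(\Delta)\theta/V|\le C\sqrt h\,M^{3/2}/V. \tag{8}$$
Hold $X$ and $T$ fixed. On the segment from $\xi$ to $r$, the function
$$v\mapsto\{bT(S(v))+\sqrt{2K}\,|v|q(v)\}/W(v)$$
has derivative of norm at most $C(t|v|+|v|^2)/W(v)\le CM/V$, by Lemma 4. By (5), the second and third terms of $F-F_*$ obey the bound in (8). It remains to bound
$$N(\hat D)X/W(r)-N(S)X/W-N(\Delta)\theta/V. \tag{9}$$

Suppose $|\theta|^2\le4M$, so that $V\le5M$. The function $v\mapsto N(S(v))X/W(v)$ has Lipschitz constant $C$. Replacing $\hat D$ by $S(r)$ changes (9) by at most $Ch\sqrt M$. The last term of (9) is at most $C\sqrt{hM}$ in norm. Hence so is (9), as required.

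Suppose $|\theta|^2>4M$. Then $|X|^2$, $W$, $W(r)$ and $V$ are all comparable to $|\theta|^2$, and (9) equals
$$N(\Delta)\{X/W(r)-\theta/V\}+N(S)X\{1/W(r)-1/W\}.$$
The two quantities in braces are $O(\sqrt M/V)$ and $O(\sqrt hM/V^2)$. This proves (8).

Since $|U|\le\sqrt M$, it now suffices to bound $E[U'N(\Delta)\theta/V]$. In the notation of Lemma 5,
$$U'N(\Delta)\theta=\sum_i\xi_i'N(\Delta^i)\theta+2\sum_i\sum_{j\ne i}\xi_j'N(B_{ij}(\xi_i,\xi_j))\theta .$$
The right side has the form $\sum\xi_i'z_i$, where $z_i$ does not depend on $\xi_i$ and $|z_i|\le C\sqrt h\,M^i|\theta|$. Hence $E(\xi_i'z_i/V^i)=0$.

Now $|V-V^i|\le8x_i\sqrt M$ and $M^i|\theta|/V^i\le\frac32\sqrt M$. Therefore
$$\sum|\xi_i'z_i|\,|1/V-1/V^i|\le C\sqrt h\,sM/V\le C\sqrt h\,\phi(M).\qquad□$$

THEOREM 1. *For every $\gamma>0$ there are positive constants $h_1,a,c_1$, depending only on $\gamma$, with the following property. If $p>2$, the design has gap at least $\gamma$ and $h\le h_1$, then $\delta_1=X-aF$ satisfies*
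$$R(\delta_1,\theta)\le\tau-c_1E\phi(M)\le\tau-c_1\frac{\tau^2}{|\theta|^2+\tau} \tag{10}$$
*for every $\theta$ and all independent $\epsilon_i$ with mean zero and finite second moments.*

*For such a design, $X$ is also inadmissible under every loss $(\delta-\theta)'Q(\delta-\theta)$ with $Q$ positive definite.*

PROOF. By Lemmas 1 and 2, $E\,U'F\ge\frac12cE\phi(M)$ if $h_1$ is small. Hence
$$R(\delta_1,\theta)-\tau=-2aE\,U'F+a^2E|F|^2\le-(ac-a^2C)E\phi(M).$$
Take $a=c/(2C)$. The second inequality in (10) follows from $EM\ge\tau$ and Jensen's inequality, since $\phi$ is increasing and convex.

For general $Q$ with smallest eigenvalue $\lambda$, use $X-a\lambda Q^{-1}F$. Its risk minus that of $X$ is at most $\lambda(-2aE\,U'F+a^2E|F|^2)<0$. □

**3. Recovery of the James–Stein risk.** For nonnegative definite $A$ put $e(A)=(\operatorname{tr}A-2\|A\|)_+$. If $X$ is normal, $D$ is known and $\tau>2d_L$, integration by parts shows that $(1-e(D)/|X|^2)X$ has risk at most
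$$\tau-(\tau-2d_L)^2E|X|^{-2}. \tag{11}$$
For scalar $D$ this is the exact risk of the estimator of James and Stein [9].

We construct an estimator which nearly attains (11) when no cluster is influential, and which never loses more than a small multiple of $E\phi(M)$. Mixing in a little of $\delta_1$ then removes the loss.

Fix $0<\kappa\le\frac12$, $L\ge1$ and $0<\nu\le1$. Put
$$\alpha(z)=\min\{1,(2-z)_+\},\qquad\rho(z)=\int_0^z\alpha,\qquad\omega(z)=6(z-1)_+(2-z)_+ .$$
Thus $\omega$ is a probability density on $[1,2]$. For a list $v$ and a scale $\sigma>0$ define
$$a_i=\alpha\big(|v_i|^2/(\nu\sigma)^2\big),\qquad\rho_i=\nu^2\rho\big(|v_i|^2/(\nu\sigma)^2\big),$$
$$Y=X-\sum(1-a_i)v_i,\qquad A=\sum a_iv_iv_i',\qquad n=\sum\rho_i,\qquad j=\sum(1-a_i).$$
Here $Y$ and $A$ are $X$ and $S(v)$ with the large $v_i$ trimmed, and $j$ counts the trimmed clusters. Let
$$\zeta=1+j+\frac{|Y|^2}{\sigma^2},\qquad\chi=\Big(1-\frac{\log\zeta}L\Big)_+,\qquad\pi=\frac{2\omega(n)\operatorname{tr}A}{\sigma^2},\qquad f=\frac{e(A)Y}{|Y|^2+\kappa\sigma^2},$$
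$$\Psi=\pi\chi^2f,\qquad g(v)=\int_0^\infty\Psi\,\frac{d\sigma}\sigma .$$

Since $\sigma\,\partial n/\partial\sigma=-2\operatorname{tr}A/\sigma^2$, we have $\int\pi\,d\sigma/\sigma\le1$. Also
$$a_i|v_i|^2/\sigma^2\le\rho_i\le\min\{|v_i|^2/\sigma^2,\ \tfrac32\nu^2\},\qquad\sum(1-a_i)|v_i|\le\sqrt{j\,s(v)} .$$
Consequently
$$n\ge1\quad\text{implies}\quad\sigma^2\le s(v)\ \text{ and }\ |X|\le2\sqrt{\zeta s(v)}. \tag{12}$$
Where $\pi>0$ we have in addition $\operatorname{tr}A\le2\sigma^2$ and $|f|\le\sigma/\sqrt\kappa$. Hence $|g(v)|\le\sqrt{s(v)/\kappa}$.

With all quantities evaluated at $v=\xi$, put
$$\Gamma=\frac{e(A)^2}{|Y|^2+\kappa\sigma^2},\qquad\mathcal I=\int_0^\infty\pi\chi^2\Gamma\,\frac{d\sigma}\sigma .$$

LEMMA 3. *With constants depending only on their subscripts,*
$$R(X-g(r),\theta)\le\tau-(1-\kappa^2)E\mathcal I+\big(C_\kappa L^{-2}+C_{\kappa,L}\,\nu+C_{\kappa,L,\nu}\,h^{1/4}\big)E\phi(M).$$

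PROOF. First take $v=\xi$. Then $Y=\theta+\sum a_i\xi_i$, so that $Y-Y^i=a_i\xi_i$.

Set $\sigma=1$ for the moment, and regard $\Psi$ as a function of $(Y,A,n,j)$ on the convex set $A\ge0$, $\operatorname{tr}A\le n$, $j\ge0$. It is Lipschitz, with the trace norm used for $A$, and $\nabla_Y\Psi$ is Lipschitz in $(Y,j)$. The constants depend only on $\kappa$ and $L$. Changing first $j$, then $Y$, and then $(A,n)$ gives
$$\xi_i'(\Psi-\Psi^i)=\xi_i'\{\Psi-\Psi(Y,A,n,j^i)\}+a_i\xi_i'(\nabla_Y\Psi)\xi_i+O\big(x_i\rho_i+\nu^2(1-a_i)\big). \tag{13}$$

The left side and the two explicit terms vanish unless $1\le n\le4$ and $\zeta\le7e^L$. On that set $s\ge1$ and $\sum\rho_i^2\le6\nu^2$, so the remainders sum to $O(\nu\sqrt s)$. For general $\sigma$ this becomes $O(\nu\sigma\sqrt s)$. By (12), the remainders occur only if $\sigma^2\le s$ and $|\theta|^2\le C_LM$. Their integral with respect to $d\sigma/\sigma$ is therefore at most $C_{\kappa,L}\nu\phi(M)$ in absolute value.

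The two explicit terms vanish unless $\pi>0$. Put $\beta=L^{-1}\sqrt{s/\zeta}$. Replacing $j$ by $j^i$ increases $\chi$ by some $d_i\le2(1-a_i)/(L\zeta)$. Thus the first terms in (13) have sum at least
$$-\pi|f|\sum x_i(2\chi d_i+d_i^2)\ge-\pi\big(4\chi|f|\beta+4\kappa^{-1/2}\beta^2\big).$$

The second terms have sum $\operatorname{tr}(A\nabla_Y\Psi)$. Direct differentiation gives
$$\operatorname{tr}(A\nabla_Yf)\ge\Gamma\ge|f|^2,\qquad|\nabla_Y\chi^2|\le4\chi/(L\sigma\sqrt\zeta).$$
Hence this sum is at least $\pi(\chi^2\Gamma-8\chi|f|\beta)$.

Jensen's inequality gives $|g(\xi)|^2\le\mathcal I$. Also $24\chi|f|\beta\le\kappa^2\chi^2\Gamma+144\kappa^{-2}\beta^2$. Where $\pi>0$, (12) gives $|\theta|\le3\sqrt{\zeta M}$, and so $\beta^2\le10L^{-2}\phi(M)$. Integrating over $\sigma$ and using (3),
$$2E\,U'g(\xi)-E|g(\xi)|^2\ge(1-\kappa^2)E\mathcal I-(C_\kappa L^{-2}+C_{\kappa,L}\nu)E\phi(M). \tag{14}$$

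It remains to replace $\xi$ by $r$. Let constants now depend on $\kappa,L,\nu$. For fixed $X$ and $\sigma$, the map $v\mapsto\Psi$ is bounded by $C\sigma$ and has Lipschitz constant $C$. To see this, take $\sigma=1$. On the support of $\Psi$,
$$\sum\min(|v_i|^2,\nu^2)\le n\le2 .$$
The summands defining $Y$, $A$, $n$ and $j$ have derivatives bounded by $C\min(|v_i|,\nu)$, so the Cauchy–Schwarz inequality gives the Lipschitz bound.

By (12), $\Psi$ vanishes at both $r$ and $\xi$ unless $\sigma^2\le4M$ and $|\theta|^2\le CM$. By (5),
$$|g(r)-g(\xi)|\le C\int_0^{2\sqrt M}\min(\sigma,\sqrt{hM})\,\frac{d\sigma}\sigma\le Ch^{1/4}\sqrt M .$$
Both $g(r)$ and $g(\xi)$ are $O(\sqrt M)$, and both vanish unless $M\le C\phi(M)$. The replacement therefore changes the left side of (14) by at most $Ch^{1/4}E\phi(M)$. □

Define the Lindeberg quantity
$$\mathcal L=\tau^{-1}\sum E\big[|\xi_i|^2\min(1,|\xi_i|/\sqrt\tau)\big].$$

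THEOREM 2. *Let $\gamma>0$ and $0<\eta<1$. There are positive constants $\kappa,L,\nu,h_2,c_2,\mathcal L_0$, depending only on $\gamma$ and $\eta$, with the following property. Assume $p>2$, gap at least $\gamma$ and $h\le h_2$, and let*
$$\delta_2=(1-\kappa^2)(X-g(r))+\kappa^2\delta_1 .$$
*Then for every $\theta$ and all independent $\epsilon_i$ with mean zero and finite second moments,*
$$R(\delta_2,\theta)\le\tau-c_2\frac{\tau^2}{|\theta|^2+\tau}.$$
*If moreover $\mathcal L\le\mathcal L_0$, then*
$$R(\delta_2,\theta)\le(1+\eta)\tau-(\tau-2d_L)_+^2\,E\frac1{|X|^2+\eta\tau}. \tag{15}$$

PROOF. Take $\kappa=\eta/13$. Choose $L\ge1/\kappa$, then $\nu$, and then $h_2\le h_1$, so that the coefficient of $E\phi(M)$ in Lemma 3 is at most $c_2=\kappa^2c_1/2$. Convexity of the loss and (10) give
$$R(\delta_2,\theta)\le\tau-(1-\kappa^2)^2E\mathcal I-c_2E\phi(M).$$
Since $\mathcal I\ge0$, the first assertion follows.

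Let $\mathcal G$ be the event that
$$|s-\tau|\le\kappa^2\tau,\qquad\|S-D\|\le\kappa^2\tau,\qquad\max x_i\le\tfrac12\nu\sqrt\tau .$$
Split each $\xi_i\xi_i'$ according as $x_i\le\sqrt\tau$ or not. Bounding the first sum by its variance and the second by its mean shows that $E|s-\tau|$ and $E\|S-D\|_F$ are at most $(\sqrt{\mathcal L}+2\mathcal L)\tau$. The third condition fails with probability at most $8\mathcal L/\nu^3$. Choose $\mathcal L_0$ so that $P(\mathcal G)\ge1-\kappa^2$.

On $\mathcal G$ nothing is trimmed when $s/2\le\sigma^2\le s$. For these $\sigma$ we have $Y=X$, $A=S$, $j=0$ and $n=s/\sigma^2$, and they carry mass one under $\pi\,d\sigma/\sigma$. Also
$$\chi^2\ge1-4|X|^2/(Ls),\qquad e(S)^2\ge e(D)^2-6\kappa^2\tau^2 .$$
Put $\Gamma_0=e(D)^2/(|X|^2+2\kappa\tau)$, which is at most $\tau/(2\kappa)$. Then on $\mathcal G$,
$$\mathcal I\ge\Gamma_0-3\kappa\tau-4s/L\ge\Gamma_0-11\kappa\tau .$$
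Hence $(1-\kappa^2)^2E\mathcal I\ge E\Gamma_0-13\kappa\tau$, which gives (15). □

Consider a sequence of designs with fixed $p>2$, gap at least $\gamma$ and $h\to0$, and let $\eta\to0$ slowly. The estimators $\delta_2$ dominate least squares from some point on, and that point does not depend on the errors.

For fixed $\eta$, suppose further that $\mathcal L\to0$ and that $\theta$ and $D$ converge, with $\tau>2d_L$ in the limit. By the central limit theorem, the right side of (15) tends to its value for normal $X$. That value tends to (11) as $\eta\to0$.

**4. Conditions on the design and on the estimator.** The hypotheses of Theorems 1 and 2 hold for typical large designs.

COROLLARY. *Fix $p>2$. Before normalization, let the cluster Gram matrices $C_1,C_2,\dots$ be independent and identically distributed with finite nonsingular mean, taken to be $I_p$. Assume that no subspace other than $0$ and $\mathbb R^p$ is almost surely invariant under $C_1$. Then there is $\gamma>0$ such that, for each $\eta$, almost every design sequence satisfies the hypotheses of Theorems 1 and 2 for all large $m$.*

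PROOF. We have $G_i=B_mC_iB_m/m$, where $B_m=(m^{-1}\sum C_i)^{-1/2}\to I_p$. Integrability gives $\max_{i\le m}\|C_i\|/m\to0$, so $h\to0$.

The function $\psi_A(C)=\|CA-AC\|_F^2/(2\|C\|_F)$ is homogeneous of degree one and Lipschitz in $C$, uniformly for $\|A\|_F\le1$. By the strong law, the quadratic form $\mathcal E(A)$ converges to $E\psi_A(C_1)$. If this limit is zero, every eigenspace of $A$ is almost surely invariant, so $A$ is scalar. Hence (1) eventually holds with a fixed $\gamma>0$. □

For $n_i\equiv1$ this covers an intercept together with two or more square-integrable regressors having a joint density.

The dimension may also grow. Observe each difference of $k$ effects once, the effects having sum zero. Then $p=k-1$, and the normalized rows are $z=(e_a-e_b)/\sqrt k$, where the $e_a$ are coordinate vectors. Thus $h=2/k$. For symmetric $A$ with zero trace and zero row sums,
$$\mathcal E(A)=\|A\|_F^2-\sum_z\frac{(z'Az)^2}{|z|^2}=\Big(1-\frac1k\Big)\|A\|_F^2-\frac12\sum_aA_{aa}^2 .$$
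The gap is at least $\frac12-\frac1k$, so both theorems apply for all large $k$.

Call an estimator *strictly better* than $X$ if its risk is less than $\tau$ for every $\theta$ and every error distribution in the model. Part (a) below follows the idea of Lemma 1 in Bock [2], a reduction to two dimensions. Part (b) shows that a part which is odd in the residuals, as in (2), is necessary.

THEOREM 3. (a) *If the $G_i$ have a common invariant subspace of dimension one or two, no estimator is strictly better than $X$. This is the case if $p\le2$ or if the $G_i$ commute.*

(b) *Let $\hat\epsilon$ be the full vector of least squares residuals. For any design, no function of $X$ and $\hat\epsilon\hat\epsilon'$ is strictly better than $X$.*

PROOF. (a) Let $\Pi$ be the orthogonal projection on the subspace, so that $\Pi$ commutes with each $G_i$. Restrict $\theta$ to the range of $\Pi$, and let $\epsilon_i$ be standard normal on the range of $Z_i\Pi$. This is a normal linear model with known variance and at most two coefficients. In it $X\sim N(\theta,\Pi)$ is sufficient, and is admissible by Stein [14].

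(b) Choose $v$ with $u=Z_1'v\ne0$. Let $\epsilon_1=\pm v$ with equal probabilities, and let the other errors be zero. Then $\hat\epsilon\hat\epsilon'$ is constant, so the estimator is a function $X+\psi(X)$. For integers $k$ put $b_k=u'\psi((2k+1)u)/|u|^2$.

Strict improvement at $\theta=2ku$ requires $(1+b_k)^2+(1-b_{k-1})^2<2$, that is,
$$b_k^2+b_{k-1}^2<2(b_{k-1}-b_k).$$
Thus $(b_k)$ is bounded and strictly decreasing. Its increments tend to zero as $k\to\pm\infty$, so the inequality forces both limits to be zero. This is a contradiction. □

## APPENDIX

LEMMA 4. *Let $K\ge1$ and $\phi_K(z)=z^2/(|\theta|^2+Kz)$, so that $\phi_K\ge\phi/K$. For an absolute constant $C$,*
$$E(sM/W)\le5E\phi_K(M)\le CE(s^2/W).$$
*Also $(t^2+|v|^2)/W(v)\le65M/V$ whenever $|v|^2\le4M$.*

PROOF. If $|\theta|^2>4M$, use $|X|\ge|\theta|/2$ and (5). Otherwise use $s/W\le1/K$ and $t^2+|v|^2\le W(v)$. In both cases we obtain the last assertion, together with
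$$s/W\le5M/(|\theta|^2+KM).$$
This gives the first inequality.

The function $\phi_K$ is increasing and convex, and $\phi_K(cz)\le(1+c^2)\phi_K(z)$. Let $J_i$ be the summands of $J$. Symmetrization with independent random signs gives
$$E\phi_K(|J|^2)\le E\phi_K\big(4|\textstyle\sum\pm J_i|^2\big).$$
Given $\xi$, the mean of $|\sum\pm J_i|^4$ is at most $3(\sum|J_i|^2)^2\le27s^2$. It follows that $E\phi_K(M)\le CE\phi_K(s)<\infty$.

Finally, $W\le12(|\theta|^2+KM)$, and $z/(|\theta|^2+Kz)$ is nondecreasing. By the Cauchy–Schwarz inequality,
$$\{E\phi_K(s)\}^2\le E\frac{s^2}W\cdot E\frac{Ws^2}{(|\theta|^2+Ks)^2}\le12\,E\frac{s^2}W\cdot E\phi_K(M).$$
The second inequality follows. □

LEMMA 5. *Let $h\le\frac18$. Then $\hat D$ is well defined and, for an absolute constant $C$,*
$$\|\hat D-S(r)\|_1\le Ch\,s(r),\qquad\|\hat D-S\|_1\le C\sqrt h\,M .$$
*Moreover $\hat D-S=\sum_{i\ne j}B_{ij}(\xi_i,\xi_j)$, where the $B_{ij}$ are bilinear, $B_{ij}(\xi_i,\xi_j)=B_{ji}(\xi_j,\xi_i)$, and $\|B_{ij}(\xi_i,\xi_j)\|_1\le Ch\,x_ix_j$.*

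PROOF. Give the symmetric matrices the trace norm. Then $\|\Lambda_i-\mathrm{Id}\|\le2h$. Splitting $A$ into positive and negative parts gives $\sum\|G_iAG_i\|_1\le h\|A\|_1$, so $\|\Phi\|\le4h/3$. Thus the inverses exist, and
$$\hat D=\sum_k\mathcal A_k(r_kr_k'),\qquad\|\mathcal A_k-\mathrm{Id}\|\le Ch .$$
This proves the first bound. The second follows from (5) and $\|S(r)-S\|_1\le(|r|+|\xi|)|r-\xi|$.

The matrix $\hat D$ is a quadratic function of $\xi$. If only $\xi_i$ is nonzero and $A=\xi_i\xi_i'$, then
$$r_kr_k'=1_{\{k=i\}}\Lambda_i(A)+G_kAG_k,$$
and so $\hat D=A$. Hence $\hat D-S$ contains only cross terms.

Put $r_{ki}=(1_{\{k=i\}}I_p-G_k)\xi_i$. The cross terms are
$$B_{ij}(\xi_i,\xi_j)=\tfrac12\sum_k\mathcal A_k(r_{ki}r_{kj}'+r_{kj}r_{ki}'),$$
and $\sum_k|r_{ki}||r_{kj}|\le3h\,x_ix_j$ for $i\ne j$. □
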